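# The Sample Complexity of Bounded Model Shifts in Algorithmic Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse that clears the decision threshold by $\tau$ survives every model update that moves no score by more than $\tau$. Recent work on robust recourse assumes such a uniform bound. This paper asks how much training data a learner needs to make the assumption true, and gives two answers. 1) For model classes of VC dimension $v$, the worst-case requirement is $2^{\Theta(v)}$ examples. The lower bound holds for unrestricted learners, with noise-free labels and no distribution shift. In contrast, pointwise replicability, uniform stability and sample compression all cost $\tilde O(v^2)$ or less. 2) For linear models on $d$ features, we determine the smallest attainable $\tau$ up to constants, and find that order $d^2$ examples are needed. In a Gaussian model, this quadratic cost applies to every method of certifying recourse, with a sharp threshold.

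## 1 Introduction

A bank that rejects a loan application may tell the applicant which changes would lead to approval. Those changes take time, and the bank may retrain its model before the applicant returns. The advice is useful only if the new model honors it.

The paper *Robust Algorithmic Recourse Design Under Model Shifts*, cited below as RARD, approaches this problem through a model-agnostic assumption: the old and new scoring functions differ by at most $\tau$ at every input. The word "every" matters. A recourse is found by optimizing against the current model, so a guarantee for a fixed or random input does not cover it. RARD treats $\tau$ as given. The bank, however, chooses its learning algorithm and could try to make $\tau$ small. We ask when it can succeed.

Averaging many independently trained models always works, but the resulting sample size involves the dual VC dimension, which can be exponential in the VC dimension. The same exponential factor arose in sample compression and was recently removed there (Cai et al., 2026). Our main result, Theorem 5, shows that it cannot be removed here. We then determine the cost for linear models and show that, in a Gaussian model, abandoning the assumption does not avoid that cost.

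## 2 Background and Related Work

This section reviews the closest work. The external results used in our proofs are stated in Appendix A.

**Robust recourse:** Existing guarantees start from a description of the possible updates. Examples are parameter perturbations (Upadhyay et al., 2021), random changes with controlled mean and smoothness (Hamman et al., 2023), and the uniform score bound of RARD. We ask which bounds a learner can deliver.

**Stable and replicable learning:** Replicability requires identical outputs on independent samples (Impagliazzo et al., 2022), and is impossible even for thresholds on the line (Bun et al., 2023). Hopkins et al. (2025) study three relaxations. Agreement at each fixed input, or on most inputs, costs a number of examples linear in $v$; Zhang (2026) gives the optimal pointwise rate. Exact agreement with shared unlabeled data costs $\tilde\Theta(v^2)$ labels. Stability under replacement of one example costs $\tilde O(v)$ examples (Dagan & Feldman, 2020). We require approximate agreement at all inputs simultaneously, after the whole sample is replaced. We know of no earlier superlinear lower bound for this requirement.

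**Sample compression:** Moran & Yehudayoff (2016) used the dual class to obtain compression schemes of size $2^{O(v)}$, and Cai et al. (2026) improved the size to $O(v^2\log^2v)$. Exponential lower bounds are known for restricted schemes, namely proper ones and deletion-stable ones (see arXiv:2612.44200 and its references). Our lower bound imposes neither restriction.

## 3 Problem Formulation

Let $\mathcal H$ be a class of binary classifiers on $\mathcal X$, with VC dimension $v\ge1$. Its dual VC dimension $v^*$ is the VC dimension of the maps $f\mapsto f(x)$, $x\in\mathcal X$. A learner turns a dataset $D\sim P^n$ into a score $h_D:\mathcal X\to[0,1]$, and accepts $x$ when $h_D(x)\ge\eta$. The score may be any function, provided it is jointly measurable in its arguments. Throughout, $c$ and $C$ are positive absolute constants.

**Assumption 1** (RARD, Assumption 2)**.** The current score $h$ and the updated score $h'$ satisfy $|h(x)-h'(x)|\le\tau$ for all $x\in\mathcal X$.

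We measure accuracy by $\mathcal L_P(h)=\mathbb E_P|h(X)-Y|$. This is the mean nonconformity score of RARD, and it is the error rate when $h$ is binary. In the *agnostic* setting, all distributions are allowed. In the *realizable* setting, only those labeled by a member of $\mathcal H$ are allowed.

**Definition 2.** A learner is *$\epsilon$-accurate* if $\mathbb E\,\mathcal L_P(h_D)\le\inf_{f\in\mathcal H}\mathcal L_P(f)+\epsilon$ for every allowed $P$.

**Definition 3.** A learner is *$\tau$-stable under shifts of size $\Delta$* if
$$\mathbb E\max_{x\in F}|h_D(x)-h_{D'}(x)|\le\tau$$
for every finite $F\subseteq\mathcal X$ and all allowed $P,P'$ with $\int(\sqrt{dP}-\sqrt{dP'})^2\le\Delta^2$. Here $D\sim P^n$ and $D'\sim P'^n$ are independent. When $\Delta=0$, we say *$\tau$-stable*.

*Remark.* Definition 3 asks for Assumption 1 only in expectation, and uses finite sets only to avoid measurability questions. The two runs may share a random seed. Averaging over the seed preserves both definitions, so we may assume the learner is deterministic. Writing $\bar h_P=\mathbb E h_D$, Jensen's inequality gives
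$$\mathbb E\max_{x\in F}|h_D(x)-\bar h_P(x)|\le\tau.\tag{1}$$

We answer two questions: 1) *General classes:* how many examples does an accurate, stable learner need, as a function of $v$? 2) *Linear models:* what is the smallest attainable $\tau$, and can recourse be certified more cheaply by other means?

## 4 Bounded Shifts for General Model Classes

We begin with the upper bound. It combines averaging over disjoint blocks (Dwork & Feldman, 2018) with the dual-class argument of Moran & Yehudayoff (2016).

**Proposition 4.** *Suppose an $\epsilon$-accurate learner uses $m\le n$ examples and outputs members of $\mathcal H$. The average of its outputs on $\lfloor n/m\rfloor$ disjoint blocks is $\epsilon$-accurate, and is $\tau$-stable under shifts of size $\Delta$ with*
$$\tau\le C\sqrt{mv^*/n}+\sqrt m\,\Delta.$$

We can take $m=O(v/\epsilon^2)$, and $v^*<2^{v+1}$ (Assouad, 1983). Thus $O(v2^v/(\epsilon\tau)^2)$ examples suffice when $\Delta=0$. Exponential growth is also necessary.

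**Theorem 5.** *For every $n\ge2$, there is a class on a finite domain, with VC dimension at most $C\log n$, such that the following holds in the realizable setting. Every $\epsilon$-accurate, $\tau$-stable learner using $n$ examples has*
$$\epsilon+\tau\ge1/5.$$
*Hence, for fixed $\epsilon,\tau>0$ with $\epsilon+\tau<1/5$, the worst-case sample complexity over classes of VC dimension at most $v$ is $2^{\Theta(v)}$.*

The idea is to make a typical dataset equally consistent with two populations that disagree at one point. That point depends on the dataset, but is a typical member of each population. We construct the populations as follows.

1. *Types.* Let $M=25n^4$. A type is a tuple $i=(a;b_1,\dots,b_n)\in[M]^{n+1}$ of symbols, with *head* $a$. It *dominates* a type $j$, written $i\succ j$, if the head of $j$ is among $b_1,\dots,b_n$. Number the types $1,\dots,L$ in any order. Add a type $0$ that neither dominates nor is dominated.

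2. *Generators.* Given nonzero types $S=(i_1,\dots,i_n)$ and a symbol $a$, let $x(S,a)$ be the type consisting of $a$ followed by the heads of $i_1,\dots,i_n$. It dominates every member of $S$. Let $\mathcal E$ consist of the pairs $(S,a)$ whose $n(n+1)+1$ symbols are all distinct. Put
$$\alpha_i^0=\{(S,a)\in\mathcal E:i\in S\},\qquad \alpha_i=\alpha_i^0\cup\{e\in\mathcal E:x(e)=i\}.$$

3. *Points and bags.* Let $G$ be a finite $N$-acyclic group generated by $\mathcal E$ (Otto, 2012; see Appendix A), with $N$ sufficiently large in terms of $n$. Write $G_\alpha$ for the subgroup generated by $\alpha\subseteq\mathcal E$. The domain consists of the points $(i,gG_{\alpha_i})$, which inherit symbols and domination from their types. The *bag* of $g\in G$ is
$$X_g=\{(i,gG_{\alpha_i}):0\le i\le L\}.$$
Its type-$0$ point lies in no other bag, and we identify that point with $g$. Two distinct points are *neighbors* if they share a bag.

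4. *Labels.* Fix a function $\chi$ assigning a bit to each pair $(i,gG_{\alpha_i^0})$. The point $z\in X_g$ of type $i$ has label $y_g(z)=\chi(i,gG_{\alpha_i^0})$ in that bag. Let $P_g$ be uniform on $X_g\setminus\{g\}$, with these labels.

**Lemma 6.** *The bags have the following properties.*

*(a) Two distinct bags share at most $n+1$ points. After one shared point is removed if necessary, no two of the remaining shared points have a symbol in common.*

*(b) If $z,u$ are neighbors and $z\not\succ u$, then $z$ has the same label in every bag containing both.*

*(c) For every set $U$ of at most $N$ points, there is a tree $T$ with vertices in $G$ such that the sets $X_g\cap U$, $g\in T$, are the distinct maximal cliques of the neighbor graph on $U$. For each $z\in U$, the set $T_z=\{g\in T:z\in X_g\}$ is connected.*

The main difficulty is to extend the labels of each bag to the whole domain while keeping the VC dimension small. This is a disambiguation problem in the sense of Alon et al. (2021). Extension by zero fails, because another bag can retain an arbitrary part of a typical sample. Algorithm 1 instead propagates labels toward larger types. It marks the points where it cannot infer a label, and uses those marks to keep further exceptions from accumulating.

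---

**Algorithm 1** Extending the labels of $X_w$ to a classifier $f_w$

1. Let $R_w$ be the set of points reachable from $w$ along paths of neighbors with strictly increasing types.
2. For $z\in R_w\setminus\{w\}$, fix a neighbor $p_w(z)\in R_w$ of least type, called its *parent*. The *rank* $\rho_w(z)$ is the type of this parent.
3. Process these points in increasing order of rank. The *guides* of $z$ are its parent and its marked neighbors of strictly smaller rank.
   - If $z$ dominates all its guides, *mark* it.
   - Otherwise, fix a guide $u_w(z)$ that $z$ does not dominate. Let $f_w(z)$ be the label of $z$ in any bag containing both points.
4. Set $f_w=0$ at every remaining point, including the marked ones.

---

Lemma 6(b) makes step 3 well defined. The only guide of a point in $X_w\setminus\{w\}$ is $w$, so $f_w$ realizes $P_w$.

**Lemma 7.** *If $N$ is sufficiently large in terms of $n$, then for every $\chi$ the class $\{f_w:w\in G\}$ has VC dimension at most $C\log n$.*

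Theorem 5 follows by coupling $P_g$ with $P_{ge}$, as shown in Appendix B.4. The next result relates it to sample compression.

**Proposition 8.** *Suppose a learner using $n$ examples is $\epsilon$-accurate and $\tau$-stable in the realizable setting, with $\epsilon+\tau<1/2$. Then from every nonempty finite realizable labeled set one can choose a sequence $D$ of $n$ examples such that $\mathbf 1\{h_D>1/2\}$ is correct on the whole set.*

A stable learner therefore yields a compression scheme of size $n$, allowing order and repetition. By Theorem 5 and Cai et al. (2026), the converse fails by an exponential factor.

## 5 Bounded Shifts and Recourse for Linear Models

For linear models, Proposition 4 is optimal in all its parameters. Put $\omega=\epsilon^2$ in the agnostic setting and $\omega=\epsilon$ in the realizable setting.

**Theorem 9.** *Let $\mathcal H$ be the halfspaces in $\mathbb R^d$, with $d\ge3$, $0<\epsilon\le1/4$ and $n\ge Cd/\omega$. The infimum $\tau^*$ of the values $\tau$ attained by $\epsilon$-accurate learners under shifts of size $\Delta$ satisfies, up to absolute constants,*
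$$\tau^*\asymp\min\left\{1,\ \frac d{\sqrt{\omega n}}+\Delta\sqrt{\frac d\omega}\right\}.$$

*Remark.* Without distribution shift, a small $\tau$ requires $\Theta(d^2/(\omega\tau^2))$ examples. In the agnostic setting, this is $d$ times the cost of pointwise replicability (Zhang, 2026).

Assumption 1 is only one way to protect a recourse. To compare all ways, consider the Gaussian model
$$\theta\sim\mathcal N(0,b^2I_d/d),\qquad Y\sim\mathrm{Unif}\{0,1\},\qquad X\mid\theta,Y\sim\mathcal N((2Y-1)\theta,I_d).$$
From $n$ examples $D$, the bank computes a set $K_D$ of points that it certifies as robust. The feasible set of RARD's recourse problem is one example. The future classifier $f'$ is arbitrary, except that it is independent of $D$ given $\theta$. The invalidation rate is $r_{\rm ivd}(x)=\mathbb P(f'(x)=0\mid\theta)$.

**Definition 10.** For a fresh applicant, let $p_1=\mathbb P(X\in K_D\mid Y=1)$ and $p_0=\mathbb P(f'(X)=1\mid Y=0)$. The *worst-user invalidation probability* is
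$$\gamma=\sup_{\mathcal A}\ \mathbb E\max_{x\in\mathcal A\cap K_D}r_{\rm ivd}(x).$$
The supremum is over random finite action sets independent of $D$ given $\theta$, and an empty maximum is zero.

*Remark.* Suppose each user takes the cheapest certified action available. Then $\gamma$ is the largest probability of receiving a recourse that later fails, over users whose actions and costs are fixed before $D$ is drawn.

**Theorem 11.** *Fix $b>0$, and let $\Phi$ be the standard normal distribution function.*

*1. If $n<d^2/(4b^4)$, every method has $\gamma\ge p_1-p_0$.*

*2. Let $d\to\infty$ with $n/d^2\to\lambda\in(0,\infty)$. Among methods with $\gamma\to0$ and $p_0\to q\in(0,1)$, the largest attainable limit of $p_1$ is*
$$\Phi\big(\Phi^{-1}(q)+\beta\big),\qquad\text{where }\beta=\max\left\{0,\ 2b-\frac1{b\sqrt\lambda}\right\}.$$

Below the threshold, a method that protects every user does no better than one that ignores the data. Above it, the optimum is attained by a simultaneous confidence band in the manner of Scheffé (1953).

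## 6 Numerical Results

Table 1 evaluates the formula of Theorem 11; it does not report an experiment. At every listed sample size, ordinary classification already attains the Bayes error as $d\to\infty$. The loss comes entirely from certification.

Table 1: Largest limiting certified fraction of positive applicants ($b=2$, $q=0.05$).

| $\lambda$ | $1/64$ | $1/36$ | $1/16$ | $1/4$ | $\to\infty$ |
|---|---|---|---|---|---|
| $p_1$ | 0.05 | 0.26 | 0.64 | 0.91 | 0.99 |

## 7 Conclusion

We have shown that a uniform bound on model shifts costs exponentially many examples in the VC dimension in the worst case, and quadratically many for linear models. The class in Theorem 5 is artificial and very large, and we have not determined the constant in the exponent. The worst user in Theorem 11 depends on the population and on the update rule. Whether the exponential lower bound extends to the weaker certificates of Definition 10 remains open.

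## References

- Alon, Hanneke, Holzman & Moran (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- Assouad (1983). Densité et dimension. *Ann. Inst. Fourier*.
- Bousquet, Hanneke, Moran & Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT*.
- Bun et al. (2023). Stability is stable. *STOC*.
- Cai et al. (2026). Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
- Dagan & Feldman (2020). PAC learning with stable and private predictions. *COLT*.
- Dwork & Feldman (2018). Privacy-preserving prediction. *COLT*.
- Gavril (1974). The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combin. Theory B*.
- Hamman et al. (2023). Robust counterfactual explanations for neural networks with probabilistic guarantees. *ICML*.
- Hopkins, Impagliazzo & Ye (2025). Approximate replicability in learning. arXiv:2510.20200.
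- Impagliazzo, Lei, Pitassi & Sorrell (2022). Reproducibility in learning. *STOC*.
- Moran & Yehudayoff (2016). Sample compression schemes for VC classes. *J. ACM*.
- Otto (2012). Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM*.
- *Proper Sample Compression Requires Exponential Size*. arXiv:2612.44200.
- RARD. *Robust Algorithmic Recourse Design Under Model Shifts*.
- Scheffé (1953). A method for judging all contrasts in the analysis of variance. *Biometrika*.
- Upadhyay, Joshi & Lakkaraju (2021). Towards robust and reliable algorithmic recourse. *NeurIPS*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhang (2026). The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062.

# A Preliminaries

## A.1 Background on learning bounds

For a class of VC dimension $v$, the expected largest deviation of empirical from true frequencies on $m$ independent examples is at most $C\sqrt{v/m}$ (Vershynin, 2018, Chapter 8). Empirical risk minimization is therefore $\epsilon$-accurate with $m=O(v/\epsilon^2)$. For realizable halfspaces in $\mathbb R^d$, the hard-margin support vector machine has expected error $O(d/m)$ (Bousquet et al., 2020).

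## A.2 Background on acyclic groups and chordal graphs

A *coset cycle* of length $\ell\ge2$ is a sequence $(g_t,\sigma_t)_{t\in\mathbb Z_\ell}$, with $g_t\in G$ and $\sigma_t\subseteq\mathcal E$, such that for every $t$,
$$g_{t+1}\in g_tG_{\sigma_t},\qquad g_tG_{\sigma_{t-1}\cap\sigma_t}\cap g_{t+1}G_{\sigma_t\cap\sigma_{t+1}}=\emptyset.$$
A group is *$N$-acyclic* if it has no coset cycle of length at most $N$. Otto (2012) proves that for every finite set $\mathcal E$ and every $N$, there is a finite $N$-acyclic group generated by $\mathcal E$, with the elements of $\mathcal E$ being distinct involutions.

A finite graph is *chordal* if it has no induced cycle of length at least four. Its maximal cliques can then be arranged in a tree so that those containing any given vertex form a subtree (Gavril, 1974).

# B Proofs

## B.1 Proof of Proposition 4

Accuracy follows because $\mathcal L_P$ is affine in the score. The block outputs are independent and identically distributed members of $\mathcal H$. Uniform convergence in the dual class gives
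$$\mathbb E\max_F|h_D-\bar h_P|\le C\sqrt{mv^*/n},$$
and likewise for $P'$. Finally, $|\bar h_P(x)-\bar h_{P'}(x)|\le\mathrm{TV}(P^m,P'^m)\le\sqrt m\,\Delta$ for every $x$. ∎

## B.2 Proof of Lemma 6

The absence of coset cycles of length two gives
$$G_\sigma\cap G_{\sigma'}=G_{\sigma\cap\sigma'}.\tag{2}$$

(a) Suppose $g\ne g'$ and their bags share the points with types in $I\ne\emptyset$. By (2), $g^{-1}g'$ lies in the subgroup generated by $\bigcap_{i\in I}\alpha_i$. This intersection therefore contains some $(S,a)$, and $I\subseteq S\cup\{x(S,a)\}$.

(b) Let $z,u$ have types $i,j$. If $e=(S,a)\in\alpha_i\cap\alpha_j$ had $x(e)=i$, then $j\in S$ and $i\succ j$. Hence $\alpha_i\cap\alpha_j\subseteq\alpha_i^0$. If $X_g$ and $X_{g'}$ contain both points, (2) gives $g^{-1}g'\in G_{\alpha_i^0}$, so $y_g(z)=y_{g'}(z)$.

(c) Consider a cyclic sequence of $3\le\ell\le N$ cosets $C_t$ of subgroups $G_{\sigma_t}$, in which consecutive cosets meet. Choose $g_t\in C_{t-1}\cap C_t$. By (2), this intersection is $g_tG_{\sigma_{t-1}\cap\sigma_t}$. Since there is no coset cycle, some three consecutive cosets have a common element.

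For $\ell\ge4$, this shows that the neighbor graph on $U$ is chordal. For $\ell=3$, it shows that three pairwise intersecting cosets meet. The same then holds for any finite family, by repeatedly replacing two cosets with their intersection. Every clique thus lies in a bag. Take a clique tree and choose such a bag for each maximal clique. ∎

## B.3 Proof of Lemma 7

Let $k$ be the least positive integer satisfying
$$2^k>1+2^{k/2}(k+1)\cdot2M^3\big(k(n+1)+1\big)^9.\tag{3}$$
Then $k=O(\log n)$. We show that no $k$ points are shattered. Every set $U$ constructed below has size bounded in terms of $n$ alone, and we choose $N$ larger than these bounds.

We use two consequences of Algorithm 1. First, the rank of a point is smaller than its type, so every guide either equals $w$ or has smaller rank than the point it guides. Second, *two marked neighbors share a symbol*. Indeed, if their ranks differ, one dominates the other. If their ranks agree, both dominate the same type.

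**Step 1: Ranks on a tree.** Let $U$ contain $w$ and be closed under $p_w$. Take the tree of Lemma 6(c), and root it at its vertex $w$. Let $\mathrm{top}(z)$ be the vertex of $T_z$ nearest the root. Let $\mu(g)$ be the least type in $X_g\cap U\cap R_w$, or infinity if there is none.

For a reachable $s\in U$, the subtrees of $s,p_w(s),p_w^2(s),\dots,w$ have a connected union containing the root. They therefore cover every ancestor of a vertex of $T_s$. Types decrease along this chain, so $\mu$ is nondecreasing away from the root. For $z\in U\cap R_w\setminus\{w\}$, it follows that
$$\rho_w(z)=\min_{g\in T_z}\mu(g)=\mu(\mathrm{top}(z)).\tag{4}$$

The tops of two neighbors are comparable in the tree, and the deeper top lies in both subtrees. By (4), a neighbor of smaller rank has the top closer to the root. Hence every guide of $z$ that belongs to $U$ lies in $X_{\mathrm{top}(z)}$; this is immediate when the guide is $w$. In particular,
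$$f_w(z)=y_{\mathrm{top}(z)}(z)\quad\text{if $z$ is unmarked and }u_w(z)\in U.\tag{5}$$

**Step 2: Patterns on one bag.** Fix $o\in G$ and $B\subseteq X_o$. For $w\ne o$, let $m_w$ be the least type in $X_o\cap R_w$, or infinity if there is none. Every reachable point of $X_o$ has rank at most $m_w$. Let $A_w$ be the set of marked points of $X_o$ with rank below $m_w$.

The *signature* of $w$ records:

- which points of $B$ are reachable, which are marked, and which belong to $A_w$;
- the restriction $f_w|_B$;
- whether $B$ contains a point of type $m_w$.

We claim that there are at most $2M^3(|B|+1)^9$ signatures.

The case $X_o\cap R_w=\emptyset$ gives a single signature, so suppose otherwise. Close $X_o\cup\{w\}$ under $p_w$ and $u_w$ to obtain $U$. Both maps lower the rank or reach $w$, so $|U|$ is bounded in terms of $L$. Apply Step 1. Then $o$ is a vertex of $T$, and $\mu(o)=m_w$. Let $J$ be the intersection of $X_o$ with the next bag toward $w$.

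By Lemma 6(a), $J$ contains at most two marked points, and at most two points carrying any given symbol. It also contains at most two reachable unmarked points with $f_w(z)\ne y_o(z)$. To see this, take reachable unmarked $z,z'\in J$ with no common symbol, and suppose $\mathrm{top}(z)$ is at least as deep as $\mathrm{top}(z')$. Both points lie in $X_{\mathrm{top}(z)}$ and in $X_o$. Lemma 6(b) and (5) give $f_w(z)=y_o(z)$, so at most one of the two is an exception.

A reachable point $z\in X_o\setminus J$ has top $o$ and rank $m_w$. Thus $A_w\subseteq J$ and $|A_w|\le2$. Every point of $A_w$ guides $z$. Conversely, by Step 1, every guide of $z$ in $U$ is its parent or belongs to $A_w$. Since $U$ is closed under $u_w$, the point $z$ is marked exactly when it dominates type $m_w$ and every point of $A_w$. This condition is specified by at most three symbols. If $z$ is unmarked, (5) gives $f_w(z)=y_o(z)$.

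We now count. Since $X_o$ is a clique, its reachable points are exactly those of type at least $m_w$.

| Part of the signature | Number of choices, given the earlier parts |
|---|---|
| Reachable points of $B$, and the final bit | at most $2(\lvert B\rvert+1)$ |
| Marked points: three symbols and at most four corrections | at most $M^3(\lvert B\rvert+1)^4$ |
| $A_w\cap B$ | at most $(\lvert B\rvert+1)^2$ |
| Labels: $y_o$ on reachable unmarked points, with at most two corrections | at most $(\lvert B\rvert+1)^2$ |

Their product proves the claim.

**Step 3: Patterns on an arbitrary set.** Suppose a set $Z$ of $k$ points is shattered by $\{f_w:w\in W\}$, where $|W|=2^k$. Let $U_0$ be the closure of $Z\cup W$ under all parent maps $p_w$, $w\in W$. Obtain $U_{j+1}$ from $U_j$ by adding every defined $u_w(z)$ with $w\in W$ and $z\in U_j$, and then closing under all parent maps again. Parent maps lower the type, so $U=U_{L+1}$ has size bounded in terms of $k$ and $L$.

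Take the tree $T$ for $U$. Assign each $z\in Z$ to a vertex of $T_z$, and choose a weighted centroid $o$. Each component of $T-o$, called a *branch*, then contains $T_z$ entirely for at most $k/2$ points $z\in Z$. Call a branch *occupied* if it does so for at least one.

Let $B$ consist of $Z\cap X_o$ and the sets $X_o\cap X_{o'}\cap U$, where $o'$ ranges over the neighbors of $o$ in occupied branches. By Lemma 6(a), $|B|\le k(n+1)$. Classify each $w\in W\setminus\{o\}$ by its signature and by the occupied branch containing it, if any.

Take $w,w'$ in the same class. Let $V$ consist of the points of $U$ whose subtrees lie entirely in an occupied branch not containing $w$. The set $V$ is the same for $w'$, and every neighbor in $U$ of a point of $V$ belongs to $V\cup B$. We show that $f_w=f_{w'}$ on $Z\cap V$.

*Reachability and ranks agree on $V$.* Use induction on type. If $z\in V\cap R_w$, its parent lies in $V\cup B$ and has smaller type. That parent is reachable from $w'$, by induction or by the signature. Hence $z\in R_{w'}$ and $\rho_{w'}(z)\le\rho_w(z)$. Symmetry gives equality. Write $\rho(z)$ for the common rank.

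*Rank comparisons with marked points of $B$ agree.* Let $z\in V$ be reachable, and let $t$ be the least reachable type in $B$. The parent chain of $z$ passes through $B$, so $t\le\rho(z)$. For a marked $u\in B$,
$$\rho_w(u)\le m_w\le t\le\rho(z).$$
Equality holds throughout exactly when $u\notin A_w$, $m_w=t$ and $\rho(z)=t$. The signature determines the first two conditions. Therefore $\rho_w(u)<\rho(z)$ if and only if $\rho_{w'}(u)<\rho(z)$.

*Marks agree on $Z\cap V$.* By induction on rank, we prove that marks agree at every reachable $z\in V\cap U_j$ with $j+\rho(z)\le L$. Suppose $z$ is unmarked for $w$, and put $u=u_w(z)\in U_{j+1}$.

- If $u=p_w(z)$, then $p_{w'}(z)$ has the same type, so $z$ does not dominate it.
- Otherwise, $u\in V\cup B$ is marked for $w$ and has smaller rank than $z$. The same holds for $w'$, by induction when $u\in V$, and by the signature and the preceding comparison when $u\in B$. So $u$ is a guide for $w'$ that $z$ does not dominate.

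In both cases $z$ is unmarked for $w'$, and symmetry completes the induction. Taking $j=0$ covers $Z\cap V$.

Finally, for $z\in Z\cap V$, the top is the vertex of $T_z$ nearest $o$, whether $T$ is rooted at $w$ or at $w'$. If $z$ is reachable and unmarked, (5) gives $f_w(z)=f_{w'}(z)$. Otherwise both values are zero.

The signatures also give agreement on $Z\cap B$. Members of one class can therefore differ only on the at most $k/2$ points of $Z$ in their own branch. Step 2 bounds the number of patterns on $Z$ by the right side of (3), a contradiction. ∎

## B.4 Proof of Theorem 5

Draw $g\in G$, a sequence $S$ of $n$ nonzero types, and a symbol $a$, all independently and uniformly. Then $e=(S,a)$ belongs to $\mathcal E$ with probability at least $1-\binom{3n^2}{2}/M\ge4/5$. Put $g'=ge$ in that case, and $g'=g$ otherwise. The triples $(g,S,a)$ and $(g',S,a)$ have the same law.

The points with types $S$, together with their labels, are identical in $X_g$ and $X_{g'}$. They form a dataset $D$ that has law $P_g^n$ given $g$, and law $P_{g'}^n$ given $g'$. The point $z$ of type $x(S,a)$ is also common to both bags. Its type is uniform, so $(z,y_g(z))$ has law $P_g$ given $g$, and likewise for $g'$.

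If $e\in\mathcal E$, then $e\notin\alpha^0_{x(e)}$, and (2) gives $e\notin G_{\alpha^0_{x(e)}}$. The two labels of $z$ are then different entries of $\chi$. Averaging over a uniformly random $\chi$ shows that some fixed choice has
$$\mathbb P\big(y_g(z)\ne y_{g'}(z)\big)\ge2/5.$$

Fix this choice and take $\mathcal H=\{f_w:w\in G\}$. For any learner,
$$
\begin{aligned}
|y_g(z)-y_{g'}(z)|\le{}&|y_g(z)-\bar h_{P_g}(z)|+\|\bar h_{P_g}-h_D\|_\infty\\
&+\|h_D-\bar h_{P_{g'}}\|_\infty+|\bar h_{P_{g'}}(z)-y_{g'}(z)|.
\end{aligned}
$$
Taking expectations and using accuracy and (1) gives $2/5\le2\epsilon+2\tau$. Lemma 7 bounds the VC dimension, and Proposition 4 supplies the exponential upper bound. ∎

## B.5 Proof of Proposition 8

For a distribution $P$ on the labeled set $\{(x_i,y_i)\}$, put $\ell_i(P)=|\bar h_P(x_i)-y_i|$. This is continuous in $P$. Let $\Pi$ be Euclidean projection onto the probability simplex. By Brouwer's theorem, $P\mapsto\Pi(P+\ell(P))$ has a fixed point $P$.

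At that point, $\langle\ell(P),P'-P\rangle\le0$ for all $P'$. Hence $\max_i\ell_i(P)\le\langle\ell(P),P\rangle\le\epsilon$. By (1), some dataset $D$ has $|h_D(x_i)-y_i|\le\epsilon+\tau<1/2$ for all $i$. ∎

## B.6 Proof of Theorem 9

The upper bound follows from Proposition 4, with $m=O(d/\omega)$ and $v^*\le d+1$. We prove the lower bound.

**Step 1: The distributions.** Let $\nu$ be uniform on $\mathbb S^{d-1}\times\{0,1\}$. For a unit vector $u$, let $Q_u$ have density
$$q_u(x,y)=\psi\big((2y-1)\sqrt d\,\langle u,x\rangle\big)^2$$
with respect to $\nu$. Here $\psi$ is the symmetric tent function on $[1/2,1]$, scaled so that $q_u$ integrates to one. Under $\nu$, the density of $\sqrt d\langle u,x\rangle$ on this interval is at least $c$. Hence $\psi$ is bounded by $C$ and is $C$-Lipschitz. Set
$$P_u=(1-\pi)\delta_{(0,1)}+\pi\big((1-p)\nu+pQ_u\big),$$
where $(\pi,p)=(1,4\epsilon)$ in the agnostic setting and $(4\epsilon,1)$ in the realizable setting. In both, $\pi p^2\le16\omega$. Every score has loss $1/2$ on $\nu$, so comparison with $\mathbf 1\{\langle u,x\rangle\ge0\}$ gives
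$$\mathcal L_{Q_u}(\bar h_{P_u})\le1/4.\tag{6}$$

Fix a unit vector $u_0$ and $0<r\le1$. We claim that some $P_*$ satisfies
$$\mathrm{KL}(P_u\|P_*)\le C\omega r^2\quad\text{whenever }\|u-u_0\|\le r.\tag{7}$$
Put $g_u=1-p+pq_u$ and $g_*=(g_{u_0}+p^2r^2)/(1+p^2r^2)$, and take $P_*=(1-\pi)\delta_{(0,1)}+\pi g_*\nu$. Considering $p\le1/2$ and $p>1/2$ separately shows that $g_*\ge c(q_{u_0}+r^2)$. With $W=\sqrt d\langle u-u_0,x\rangle$, the bounds on $\psi$ give
$$(g_u-g_*)^2\le Cp^2(q_{u_0}W^2+W^4+r^4).$$
Since $\mathbb E_\nu W^2\le r^2$ and $\mathbb E_\nu W^4\le3r^4$, we obtain $\int(g_u-g_*)^2/g_*\,d\nu\le Cp^2r^2$. Bounding KL divergence by chi-squared divergence proves (7).

**Step 2: Mean scores separate nearby directions.** Replace $h_D(x)$ by $\mathbb E_Oh_{OD}(Ox)$, where $O$ is a uniformly random orthogonal matrix. This preserves accuracy and stability on our family. On the sphere, the mean score now has the form $\bar h_{P_u}(x)=\phi(\langle u,x\rangle)$ for a single function $\phi$. By (6), some $t\in(0,d^{-1/2}]$ has $\phi(t)-\phi(-t)\ge1/2$.

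Let $r=\|u-u'\|\in(0,1]$. Divide $[-t,t]$ into $k=\lceil4/(r\sqrt d)\rceil$ equal intervals. The endpoints $a,a'$ of one of them satisfy $|a-a'|\le r/2$ and $|\phi(a)-\phi(a')|\ge1/(2k)$. The vector
$$\frac{(a+a')(u+u')}{\|u+u'\|^2}+\frac{(a-a')(u-u')}{\|u-u'\|^2}$$
has inner products $a,a'$ with $u,u'$, and its squared norm is at most $4/9+1/4<1$. Since $d\ge3$, we can add a component orthogonal to $u,u'$ to obtain a unit vector $x$. Then
$$|\bar h_{P_u}(x)-\bar h_{P_{u'}}(x)|\ge\tfrac1{10}\min\{1,\sqrt d\,\|u-u'\|\}.\tag{8}$$

**Step 3: Sampling noise.** Put $\delta=c_1\min\{1,\sqrt{d/(\omega n)}\}$, where $c_1\le1/12$ is a small constant. The ball of radius $4\delta$ in $\mathbb R^{d-1}$ contains $4^{d-1}$ points that are $\delta$-separated. Lift them by $z\mapsto(z,\sqrt{1-\|z\|^2})$. The resulting unit vectors lie within $6\delta$ of the pole, and their pairwise distances lie in $[\delta,1]$.

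Choose $u$ uniformly among them. By (7) and Fano's inequality, every estimator of $u$ from $D\sim P_u^n$ errs with probability at least
$$1-\frac{Cc_1^2d+\log2}{(d-1)\log4}\ge\frac12.$$
Let $F$ contain a point satisfying (8) for each pair, and put $s=\frac1{10}\min\{1,\sqrt d\,\delta\}$. Estimate $u$ by the mean score nearest to $h_D$ in the maximum norm on $F$. By (1) and Markov's inequality, this errs with probability at most $2\tau/s$. Thus $\tau\ge s/4\ge c\min\{1,d/\sqrt{\omega n}\}$.

**Step 4: Distribution shift.** Squared Hellinger distance is at most KL divergence. By (7), the Hellinger distance between $P_u$ and $P_{u'}$ is therefore at most $C\sqrt\omega\,\|u-u'\|$ whenever $\|u-u'\|\le1$. For $\Delta>0$, choose $\|u-u'\|=\min\{1,c\Delta/\sqrt\omega\}$. Definition 3, Jensen's inequality and (8) give $\tau\ge c\min\{1,\Delta\sqrt{d/\omega}\}$. Together with Step 3, this proves the theorem. ∎

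## B.7 Proof of Theorem 11

Write $\hat\theta=\frac1n\sum_i(2Y_i-1)X_i=\theta+\zeta/\sqrt n$, where $\zeta$ is standard Gaussian. We build an applicant from this sampling noise. For $0\le a<1$ and an independent standard Gaussian vector $\xi$, let
$$X^{(a)}=-\theta+a\zeta+\sqrt{1-a^2}\,\xi.$$
Given $\theta$, it has the negative-class law $\mathcal N(-\theta,I)$. Hence $\mathbb E\,r_{\rm ivd}(X^{(a)})=1-p_0$.

Take $\mathcal A$ to consist of independent draws from $\mathcal N(-\theta,I)$. As their number grows, the maximum in Definition 10 increases almost surely to the essential supremum of $\mathbf 1_{K_D}r_{\rm ivd}$. Since $X^{(a)}$ has a density given $(\theta,D)$,
$$\gamma\ge\mathbb E\big[\mathbf 1_{K_D}(X^{(a)})\,r_{\rm ivd}(X^{(a)})\big]\ge\mathbb P(X^{(a)}\in K_D)-p_0.\tag{9}$$

Let $X^+$ be a fresh positive applicant. Both $(\hat\theta,X^{(a)})$ and $(\hat\theta,X^+)$ consist of independent centered Gaussian coordinate pairs, with variances $s=b^2/d+1/n$ and $1+b^2/d$. Their covariances are, respectively,
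$$\kappa_a=a/\sqrt n-b^2/d,\qquad\kappa_+=b^2/d.$$
The labels and the residuals $(2Y_i-1)X_i-\hat\theta$ are independent of both pairs. If $a=2b^2\sqrt n/d<1$, the covariances agree, so $(D,X^{(a)})$ and $(D,X^+)$ have the same law. Now (9) proves part 1.

For part 2, take $a<1$ tending to $\min\{1,2b^2\sqrt\lambda\}$. Given $D$, each applicant is Gaussian with mean $\kappa\hat\theta/s$ and covariance $(1+O(1/d))I$, where $\kappa$ is $\kappa_a$ or $\kappa_+$. Replacing these covariances by $I$ costs $O(d^{-1/2})$ in total variation. The distance between the means tends in probability to $\beta$.

The function $\Psi(t)=\Phi(\Phi^{-1}(t)+\beta)$ is increasing, concave and continuous on $[0,1]$. The Neyman–Pearson lemma conditional on $D$, followed by Jensen's inequality and (9), gives
$$p_1\le\Psi(\min\{1,p_0+\gamma\})+o(1).$$

It remains to attain this bound. If $\beta=0$, use a fixed halfspace of standard Gaussian measure $q$ for both acceptance and certification. If $\beta>0$, choose $t$ with $\Phi(-b-t/b)=q$. Accept $x$ when $\langle\hat\theta,x\rangle\ge t$, and obtain $f'$ by applying the same rule to $n$ fresh examples. With $R=\sqrt d+d^{1/4}$ and $\delta>0$, certify
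$$K_D=\{x:\|x\|\le R,\ \langle\hat\theta,x\rangle\ge t+\lambda^{-1/2}+2\delta\}.$$

With probability tending to one, $R\|\zeta\|/\sqrt n\le\lambda^{-1/2}+\delta$. On this event, every $x\in K_D$ has $\langle\theta,x\rangle\ge t+\delta$, and therefore $r_{\rm ivd}(x)\le\Phi(-\delta\sqrt n/R)\to0$. Hence $\gamma\to0$.

For a fresh applicant, $\mathbb P(\|X\|\le R)\to1$, and the law of $\langle\hat\theta,X\rangle$ given $Y$ tends to $\mathcal N((2Y-1)b^2,b^2)$. Thus $p_0\to q$ and $p_1\to\Phi(\Phi^{-1}(q)+\beta-2\delta/b)$. Letting $\delta\to0$ sufficiently slowly completes the proof. ∎
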